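\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{The Minimum Weighted Sum of MMSEs over a Kullback--Leibler Ball:\\ When Gaussian Inputs Are Optimal and What Replaces Them}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted sum of minimum mean-squared errors of additive Gaussian noise channels is minimized over all inputs in a Kullback--Leibler ball around a Gaussian reference. A theorem of Fau{\ss}, Zoubir, Dytso, Poor and Kyatsandra asserts that the minimizer is Gaussian. This assertion is shown to fail in general, even for one scalar channel, and it is replaced by two results. The first is a necessary and sufficient condition for Gaussian optimality, valid for any number of degraded channels in any dimension. For one channel, it says that the output covariance must dominate the reference covariance. For arbitrary noise covariances, a Gaussian is optimal for all weights and radii if and only if every noise covariance dominates the reference covariance. The second result is a lower bound, given by a convex program, that holds for all noise covariances and radii. It is the exact minimum in the limit of long blocks, at every radius for degraded channels and at all small and all large radii for arbitrary channels. Closed forms and consequences for distributed estimation are given.
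\end{abstract}

\section{Introduction}

The minimum mean square error (MMSE) links estimation to information theory \cite{GSV,GWSV}, but it can seldom be computed. One way to bound it is to optimize over all inputs within Kullback--Leibler (KL) divergence $\varepsilon$ of a Gaussian reference. This approach was developed for one channel in \cite{SSP,TSP} and for weighted sums of MMSEs in \cite{source}. According to \cite[Theorem~1]{source} and \cite[Sec.~2]{SSP}, the maximum and the minimum are both attained by Gaussians whose covariances solve certain matrix equations. The abstract of the journal paper \cite{TSP} claims tightness for the maximum only. Later work \cite{joint} places the ball around the joint distribution of input and output. That problem has a Gaussian solution. It gives a valid lower bound for the original problem, but a loose one, since it also lets the channel vary.

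The maximum is a saddle point problem in the input and the estimators, and that half of \cite[Theorem~1]{source} is not in question. The minimum is a joint minimization, for which optimality in each argument separately is not enough. This paper shows that the Gaussian value can exceed the true minimum by an arbitrarily large factor. It determines exactly when the Gaussian is optimal for degraded channels, a class that includes every single-channel problem, every scalar problem and every network with white sensor noise. For arbitrary channels, it gives explicit radii below which the Gaussian is optimal and above which it is not. It also gives a lower bound that is always valid, dominates the bound of \cite{joint}, and is asymptotically exact in the cases listed in Theorem~\ref{thm:bound}.

Several of the tools are borrowed. The converse combines the maximum entropy inequality with a form of the single crossing property of the MMSE \cite{GWSV,BPPS}. For one channel it is closely related to the reverse logarithmic Sobolev inequality \cite[Sec.~5.5]{BGL}. The auxiliary channel is in the spirit of channel enhancement \cite{WSS}. The closest precedent for Theorem~\ref{thm:bound} is due to Bustin and Shamai \cite{BS}, who showed that superposition codes maximize the rate of a scalar channel under MMSE constraints; see also \cite{MGS,BEG}. Inputs with a rare, distant component are known from flash signaling \cite{Verdu} and from counterexamples to stability of the logarithmic Sobolev inequality \cite{ELS}. Here they are shown to reach the exact threshold of the converse, so that the optimality criterion involves no limit in the dimension.

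Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:result} states and proves the results. Section~\ref{sec:application} treats examples from distributed estimation, and Section~\ref{sec:conclusion} records what remains open.

\section{Problem Formulation}
\label{sec:problem}

An $\mathbb{R}^K$-valued input $X\sim P$ is observed through the channels $Y_j=X+N_j$, $j=1,\dots,J$. The noises $N_j\sim\Nor(0,Q_j)$, with $Q_j\succ0$, are independent of $X$ and of each other. The channels are \emph{degraded} if, after relabeling, $Q_1\succeq\dots\succeq Q_J$. The reference is $P_0=\Nor(0,\Sigma_0)$ with $\Sigma_0\succ0$; a nonzero mean can be removed by translation. For weights $\lambda_j>0$ and a radius $\varepsilon>0$, the problem is
\begin{equation}
\label{eq:problem}
V(\varepsilon)\coloneqq\inf\bigl\{F(P):\KL(P\Vert P_0)\le\varepsilon\bigr\},
\qquad
F(P)\coloneqq\sum_{j=1}^J\lambda_j\mmse_{X|Y_j}(P),
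\end{equation}
where $\mmse_{X|Y_j}(P)=\Ex\lVert X-\Ex[X|Y_j]\rVert^2$. Logarithms are natural.

In the block version, $X=(X_1,\dots,X_n)$ has an arbitrary distribution on $\mathbb{R}^{nK}$, and each channel is used $n$ times with independent noise. Define
\[
V_n(\varepsilon)\coloneqq\tfrac1n\inf\bigl\{F(P):\KL(P\Vert P_0^{\otimes n})\le n\varepsilon\bigr\}.
\]
Up to normalization, this is an instance of \eqref{eq:problem} in dimension $nK$, and $V_1=V$. Both $F$ and $\KL$ are additive over product distributions. Hence $nV_n$ is subadditive, and $V_\infty\coloneqq\lim_nV_n=\inf_nV_n$ exists.

For $B\succ0$, let
\begin{align*}
M_j(B)&\coloneqq(B^{-1}+Q_j^{-1})^{-1}=B-B(B+Q_j)^{-1}B,\\
g(B)&\coloneqq\tr(\Sigma_0^{-1}B)-\log\det(\Sigma_0^{-1}B)-K.
\end{align*}
The input $\Nor(0,B)$ has objective $F_G(B)\coloneqq\sum_j\lambda_j\tr M_j(B)$ and divergence $g(B)/2$. The gradients are
\begin{equation}
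\label{eq:grad}
\nabla\tr M_j(B)=B^{-1}M_j(B)^2B^{-1},\qquad \nabla g(B)=\Sigma_0^{-1}-B^{-1}.
\end{equation}
A pair $(a,\Sigma)$ with $a>0$ and $\Sigma\succ0$ is called \emph{stationary} if
\begin{equation}
\label{eq:stat}
a\sum_{j=1}^J\lambda_jM_j(\Sigma)^2=\Sigma-\Sigma\Sigma_0^{-1}\Sigma,\qquad g(\Sigma)=2\varepsilon.
\end{equation}
These are the equations of \cite[Theorem~1]{source} with $\alpha=-a$. The claim made there is that $\Nor(0,\Sigma)$ solves \eqref{eq:problem} for every stationary pair.

By compactness, $F$ has a minimizer among the Gaussians in the ball. Any such minimizer is centered and lies on the boundary, since otherwise it could be centered and shrunk. By \eqref{eq:grad} and the Karush--Kuhn--Tucker conditions, it satisfies \eqref{eq:stat}. Thus stationary pairs exist, and every Gaussian solution of \eqref{eq:problem} comes from one.

Given a stationary pair, write
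\[
M_j\coloneqq M_j(\Sigma),\qquad A_j\coloneqq a\lambda_jM_j^2,\qquad A\coloneqq\sum_{j=1}^JA_j=\Sigma-\Sigma\Sigma_0^{-1}\Sigma.
\]
Since $A\succ0$, it holds that $\Sigma\prec\Sigma_0$. Moreover, for every $Q\succ0$,
\begin{equation}
\label{eq:equiv}
A\preceq\Sigma-\Sigma(\Sigma+Q)^{-1}\Sigma\quad\Longleftrightarrow\quad\Sigma+Q\succeq\Sigma_0.
\end{equation}
Let $\nu_-$ and $\nu_+$ be the smallest and the largest of all eigenvalues of $\Sigma_0^{-1}Q_1,\dots,\Sigma_0^{-1}Q_J$, and let
\[
\phi(\nu)\coloneqq-\tfrac12\bigl(\nu+\log(1-\nu)\bigr)\quad\text{for }0\le\nu<1,\qquad\phi(\nu)\coloneqq\infty\quad\text{for }\nu\ge1.
\]

It remains to define the new bound. Add an auxiliary channel with index $*=J+1$, weight zero and noise covariance $Q_*=\nu_-\Sigma_0$, so that $Q_*\preceq Q_j$ for all $j$. Put $S_j=Q_j^{-1}$ and $S_0=0$. A \emph{chain} is a nonempty sequence $c=(j_1,\dots,j_m)$ of distinct indices from $\{1,\dots,J,*\}$ with $S_{j_1}\preceq\dots\preceq S_{j_m}$. By convention, $j_0=0$. For positive definite $K\times K$ matrices $E=(E_0,E_1,\dots,E_J,E_*)$, let
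\begin{equation}
\label{eq:Psi}
\Psi_c(E)\coloneqq\tr(\Sigma_0^{-1}E_0)-K-\log\det(\Sigma_0^{-1}E_{j_m})-\sum_{l=1}^m\log\det\bigl(I+(S_{j_l}-S_{j_{l-1}})E_{j_{l-1}}\bigr).
\end{equation}
Define $L(\varepsilon)$ as the infimum of $\sum_{j=1}^J\lambda_j\tr E_j$ subject to
\begin{align}
E_j&\preceq(E_i^{-1}+S_j-S_i)^{-1}&&\text{whenever }S_i\preceq S_j\text{ (including $i=0$)},\label{eq:order}\\
\Psi_c(E)&\le2\varepsilon&&\text{for every chain }c.\label{eq:chain}
\end{align}
This program is convex. Indeed, each $\Psi_c$ is convex. Also, for $\Delta\succeq0$,
\begin{equation}
\label{eq:lin}
(E_i^{-1}+\Delta)^{-1}=\min_W\;\bigl\{(I-W\Delta^{1/2})E_i(I-W\Delta^{1/2})^\T+WW^\T\bigr\}
\end{equation}
in the semidefinite order, so the right-hand side of \eqref{eq:order} is concave in $E_i$.

\section{Main Results}
\label{sec:result}

The first theorem decides when a stationary Gaussian is the minimizer.

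\begin{theorem}
\label{thm:gauss}
Let $(a,\Sigma)$ be stationary and let $G=\Nor(0,\Sigma)$.
\begin{enumerate}
\item[(i)] If the channels are degraded, then $G$ solves \eqref{eq:problem} if and only if
\begin{equation}
\label{eq:crit}
a\sum_{j=i}^J\lambda_jM_j^2\preceq M_i\qquad\text{for }i=1,\dots,J.
\end{equation}
In that case $G$ is the only solution. For $J=1$, condition \eqref{eq:crit} reads $\Sigma+Q_1\succeq\Sigma_0$.
\item[(ii)] For arbitrary channels, $G$ is the only solution if $\Sigma+Q_j\succeq\Sigma_0$ for $j=1,\dots,J$.
\item[(iii)] For arbitrary channels, suppose that some $u\in\mathbb{R}^K$ and some nonempty $\mathcal{T}\subseteq\{1,\dots,J\}$ satisfy
\begin{equation}
\label{eq:viol}
\sum_{j\in\mathcal{T}}u^\T A_ju>\max_{j\in\mathcal{T}}u^\T M_ju.
\end{equation}
Then there is a mixture $P$ of two Gaussians with $\KL(P\Vert P_0)<\varepsilon$ and $F(P)<F(G)$.
\end{enumerate}
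\end{theorem}

The second theorem gives the bound that replaces the Gaussian value.

\begin{theorem}
\label{thm:bound}
For arbitrary channels, $V_n(\varepsilon)\ge L(\varepsilon)$ for all $n\ge1$ and all $\varepsilon>0$. Moreover, $V_\infty(\varepsilon)=L(\varepsilon)$ in each of the following cases:
\begin{enumerate}
\item[(i)] the channels are degraded;
\item[(ii)] $\varepsilon\le\phi(\nu_-)$, in which case $V_n(\varepsilon)=L(\varepsilon)$ for every $n$;
\item[(iii)] $\varepsilon>\varepsilon_1$, where $\varepsilon_1<\infty$ depends only on $\Sigma_0$, the $Q_j$ and the $\lambda_j$.
\end{enumerate}
\end{theorem}

The following consequences can be checked without solving \eqref{eq:stat}.

\begin{corollary}
\label{cor}
For arbitrary channels, the following statements hold.
\begin{enumerate}
\item[(i)] If $\varepsilon\le\phi(\nu_-)$, then every stationary pair yields the solution of \eqref{eq:problem}.
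\item[(ii)] If $\varepsilon>K\phi(\nu_+)$, then no Gaussian solves \eqref{eq:problem}.
\item[(iii)] Problem \eqref{eq:problem} has a Gaussian solution for all positive weights and all radii if and only if $Q_j\succeq\Sigma_0$ for $j=1,\dots,J$.
\end{enumerate}
\end{corollary}

For $K=J=1$ the two radii coincide.

The bound $L$ is at least the weighted sum of the single-channel lower bounds of \cite[Theorem~1]{joint}. To see this, note that a feasible pair $(E_0,E_j)$ is also feasible for the program of channel $j$ alone; take $B_*=B_j$ in \eqref{eq:PsiB} below. By Theorem~\ref{thm:bound}(i), $\tr E_j$ is then at least the value $V_\infty$ of that channel. The bound of \cite{joint} is the same per letter for every $n$, so it cannot exceed this value.

The proofs rest on three lemmas. The first two hold for any choice of $Q_*\succ0$ with $Q_*\preceq Q_j$ for all $j$.

\begin{lemma}
\label{lem:converse}
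Let $\KL(P\Vert P_0^{\otimes n})\le n\varepsilon$. Put $\hat X_0=0$, $\hat X_j=\Ex[X|Y_j]$ for $j\neq0$, and $e_j=X-\hat X_j$. Then the matrices $E_j=\frac1n\sum_{t=1}^n\Ex[e_{j,t}e_{j,t}^\T]$ are positive definite and satisfy \eqref{eq:order} and \eqref{eq:chain}.
\end{lemma}

\begin{proof}
Since the divergence is finite, $X$ has a density, finite second moments and finite differential entropy, and
\begin{equation}
\label{eq:KLh}
2\KL(P\Vert P_0^{\otimes n})=n\log\det(2\pi\Sigma_0)+n\tr(\Sigma_0^{-1}E_0)-2h(X).
\end{equation}
Let $Y_0=0$. Each $E_j$ is positive definite because $X$ has a conditional density given $Y_j$.

Suppose that $j\ne0$ and $\Delta=S_j-S_i\succeq0$. Let $Y'_t=\Delta^{1/2}X_t+Z_t$, where the $Z_t$ are new independent standard Gaussian vectors. The sequence $S_iY_{i,t}+\Delta^{1/2}Y'_t$ is a sufficient statistic of $(Y_i,Y')$ for $X$. Jointly with $X$, it is distributed as the sequence $S_jY_{j,t}$. Hence $(Y_i,Y')$ and $Y_j$ give the same error matrix and the same mutual information.

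Put $Y''_t=Y'_t-\Delta^{1/2}\hat X_{i,t}=\Delta^{1/2}e_{i,t}+Z_t$. The averaged error matrix of the estimator $\hat X_{i,t}+WY''_t$ is the expression in braces in \eqref{eq:lin}. It dominates $E_j$, which proves \eqref{eq:order}.

The Gaussian maximum entropy inequality and the concavity of $\log\det$ give
\begin{align*}
I(X;Y_j)-I(X;Y_i)&=h(Y''|Y_i)-h(Z)\le\tfrac n2\log\det(I+\Delta E_i),\\
h(X|Y_j)&\le h(e_j)\le\tfrac n2\log\det(2\pi eE_j).
\end{align*}
Sum the first inequality along a chain $c$, and use the second in $h(X)=I(X;Y_{j_m})+h(X|Y_{j_m})$. Substitution in \eqref{eq:KLh} yields $n\Psi_c(E)\le2\KL(P\Vert P_0^{\otimes n})\le2n\varepsilon$.
\end{proof}

A change of variables will be useful. By \eqref{eq:order} with $i=0$, the matrices $B_j\coloneqq(E_j^{-1}-S_j)^{-1}$ are positive definite. Here $B_0=E_0$, and $E_j=M_j(B_j)$ for $j\ne0$. Constraint \eqref{eq:order} becomes $B_j\preceq B_i$ whenever $S_i\preceq S_j$. For $B\succeq B'\succ0$, let
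\[
\rho_j(B,B')\coloneqq\frac12\log\frac{\det(B+Q_j)}{\det(B'+Q_j)}=\frac12\log\det\bigl(I+(B-B')(B'+Q_j)^{-1}\bigr).
\]
This quantity is nonincreasing in $Q_j$. Inserting $\det(I+(S_j-S_i)E_i)=\det(B_i^{-1}+S_j)/\det(B_i^{-1}+S_i)$ into \eqref{eq:Psi} and telescoping gives
\begin{equation}
\label{eq:PsiB}
\Psi_c=\tr(\Sigma_0^{-1}B_0)-K-\log\det(\Sigma_0^{-1}B_{j_m})-2\sum_{l=1}^m\rho_{j_l}(B_{j_{l-1}},B_{j_l}).
\end{equation}
In particular, $\Psi_c=g(B)$ if all $B_j$ equal $B$.

\begin{lemma}
\label{lem:cert}
Let $(a,\Sigma)$ be stationary. Assume either that $\Sigma+Q_*\succeq\Sigma_0$, or that the channels are degraded and \eqref{eq:crit} holds. Then $V_n(\varepsilon)=L(\varepsilon)=F_G(\Sigma)$ for all $n$, and $G=\Nor(0,\Sigma)$ is the only solution of \eqref{eq:problem}.
\end{lemma}

\begin{proof}
Put $M_0=\Sigma$ and $M_*=M_*(\Sigma)$. The point $M=(M_0,\dots,M_J,M_*)$ is feasible, and $\Psi_c(M)=2\varepsilon$ for every chain. For any feasible $E$, define
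\[
\Gamma_j\coloneqq M_j^{-1}(M_j-E_j)M_j^{-1}.
\]
Bounding the concave right-hand side of \eqref{eq:order} by its tangent at $M_i$ gives $E_j\preceq M_j-M_j\Gamma_iM_j$. That is,
\begin{equation}
\label{eq:mono}
\Gamma_i\preceq\Gamma_j\qquad\text{whenever }S_i\preceq S_j.
\end{equation}

The gradient of $E_i\mapsto\log\det(I+(S_j-S_i)E_i)$ at $M_i$ is $M_i^{-1}(M_i-M_j)M_i^{-1}$. Bounding the convex function $\Psi_c$ by its tangent at $M$ therefore gives
\begin{align*}
0\ge\Psi_c(E)-2\varepsilon
&\ge-\tr(\Sigma\Sigma_0^{-1}\Sigma\Gamma_0)+\tr(M_{j_m}\Gamma_{j_m})+\sum_{l=1}^m\tr\bigl((M_{j_{l-1}}-M_{j_l})\Gamma_{j_{l-1}}\bigr)\\
&=\tr(A\Gamma_0)+\sum_{l=1}^m\tr\bigl(M_{j_l}(\Gamma_{j_l}-\Gamma_{j_{l-1}})\bigr).
\end{align*}
The tangent inequality is strict unless $E_0=\Sigma$, because $-\log\det(I+S_{j_1}E_0)$ is strictly convex. Since $a\lambda_j\tr(E_j-M_j)=-\tr(A_j\Gamma_j)$, it follows that
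\begin{equation}
\label{eq:cert}
a\Bigl(\sum_{j=1}^J\lambda_j\tr E_j-F_G(\Sigma)\Bigr)\ge\sum_{l=1}^m\tr\bigl(M_{j_l}(\Gamma_{j_l}-\Gamma_{j_{l-1}})\bigr)-\sum_{j=1}^J\tr\bigl(A_j(\Gamma_j-\Gamma_0)\bigr),
\end{equation}
again strictly unless $E_0=\Sigma$.

If $\Sigma+Q_*\succeq\Sigma_0$, take $c=(*)$. By \eqref{eq:mono} and \eqref{eq:equiv}, the right-hand side of \eqref{eq:cert} is at least $\tr((M_*-A)(\Gamma_*-\Gamma_0))\ge0$. In the degraded case, take $c=(1,\dots,J)$. The right-hand side then equals
\[
\sum_{i=1}^J\tr\Bigl(\bigl(M_i-\textstyle\sum_{j=i}^JA_j\bigr)(\Gamma_i-\Gamma_{i-1})\Bigr),
\]
which is nonnegative by \eqref{eq:crit} and \eqref{eq:mono}.

Thus $L(\varepsilon)=F_G(\Sigma)$ in both cases. Lemma~\ref{lem:converse} and the input $G^{\otimes n}$ show that $V_n(\varepsilon)$ has the same value. Finally, any solution $P$ of \eqref{eq:problem} must have second moment matrix $E_0=\Sigma$. Then $\KL(P\Vert P_0)=\KL(P\Vert G)+\varepsilon$, which forces $P=G$.
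\end{proof}

\begin{lemma}
\label{lem:code}
Let $C_0\succeq\dots\succeq C_m\succ0$. Assign to each channel a level $\ell(j)\in\{1,\dots,m\}$, with $\ell(*)=m$, and put $R_l=\min_{j:\ell(j)\ge l}\rho_j(C_{l-1},C_l)$. If
\begin{equation}
\label{eq:code}
\tr(\Sigma_0^{-1}C_0)-K-\log\det(\Sigma_0^{-1}C_m)-2\sum_{l=1}^mR_l<2\varepsilon,
\end{equation}
then $V_\infty(\varepsilon)\le v\coloneqq\sum_{j=1}^J\lambda_j\tr M_j(C_{\ell(j)})$.
\end{lemma}

\begin{proof}
Fix a small $\gamma>0$. For $l=1,\dots,m$, draw an independent codebook of $\lceil e^{n(R_l-\gamma)}\rceil$ words with i.i.d.\ $\Nor(0,C_{l-1}-C_l)$ letters. Let $\mathcal{C}$ denote the collection of codebooks. Choose one word from each, uniformly and independently. Let $X$ be the sum of these words and an independent vector $Z\sim\Nor(0,C_m)^{\otimes n}$, and let $P_{\mathcal C}$ be the distribution of $X$ given $\mathcal C$. Probabilities and expectations below include the average over $\mathcal C$, under which $X\sim\Nor(0,C_0)^{\otimes n}$.

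Receiver $j$ decodes layers $1,\dots,\ell(j)$ successively. With the earlier layers removed, it sees layer $l$ in independent i.i.d.\ noise $\Nor(0,C_l+Q_j)$. The mutual information per letter of this channel is $\rho_j(C_{l-1},C_l)\ge R_l$. By the random coding theorem \cite{CT}, an i.i.d.\ codebook of rate below the mutual information has vanishing average error probability. By the union bound, each receiver decodes all its layers correctly with probability $1-o(1)$.

Receiver $*$ decodes every layer, so Fano's inequality and data processing give
\[
h(X|\mathcal C)=h(Z)+I(\text{word indices};X\,|\,\mathcal C)\ge h(Z)+n\sum_{l=1}^m(R_l-\gamma)-o(n).
\]
By \eqref{eq:KLh} and \eqref{eq:code}, $\Ex\,\KL(P_{\mathcal C}\Vert P_0^{\otimes n})<n\varepsilon$ when $\gamma$ is small and $n$ is large.

To estimate $X$, receiver $j$ subtracts the decoded words, applies the linear MMSE filter for the prior $\Nor(0,C_{\ell(j)})$, and adds the words back. It then projects the result onto the centered ball of radius $\sqrt{n(1+\tr C_0)}$. Suppose that decoding succeeds and $X$ lies in this ball. Then the error is at most that of the unprojected estimator supplied with the true words, whose mean square error is $n\tr M_j(C_{\ell(j)})$. The complementary event has probability $o(1)$, and the error has fourth moment $O(n^2)$. By the Cauchy--Schwarz inequality, this event contributes $o(n)$. Hence $\Ex F(P_{\mathcal C})<n(v+\gamma)$ for large $n$.

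To obtain one distribution that meets both bounds, fix such an $n$ and draw independent copies $\mathcal C_1,\dots,\mathcal C_k$. By the law of large numbers, for large $k$ some realization of $P_{\mathcal C_1}\otimes\dots\otimes P_{\mathcal C_k}$ has divergence at most $nk\varepsilon$ and objective at most $nk(v+\gamma)$. Thus $V_\infty(\varepsilon)\le V_{nk}(\varepsilon)\le v+\gamma$, and $\gamma$ can be taken arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Part (ii) is Lemma~\ref{lem:cert} with $Q_*=\Sigma_0-\Sigma$. The same lemma gives sufficiency and uniqueness in (i), and \eqref{eq:equiv} gives the form for $J=1$. If \eqref{eq:crit} fails at $i$, then \eqref{eq:viol} holds for some $u$ with $\mathcal T=\{i,\dots,J\}$, because $M_i\succeq M_j$ for $j\ge i$. It therefore remains to prove (iii).

\emph{Construction.} Choose $\tau_1,\tau_2$ with
\[
\max_{j\in\mathcal T}u^\T M_ju<\tau_1<\tau_2<\sum_{j\in\mathcal T}u^\T A_ju,
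\]
and put $x=\Sigma u$ and $\theta=u^\T\Sigma u-\tau_1$. Since $A\prec\Sigma$,
\begin{equation}
\label{eq:theta}
0<\theta<u^\T(\Sigma-M_j)u=x^\T(\Sigma+Q_j)^{-1}x\eqqcolon d_j\qquad\text{for }j\in\mathcal T.
\end{equation}
For a parameter $r\to\infty$, let
\[
p=e^{-\theta r^2/2},\qquad\delta=pr^2,\qquad\Sigma'=\Sigma+\delta\Bigl(\frac{\tau_2}{\tr(\Sigma^{-1}A)}\,\Sigma-xx^\T\Bigr).
\]
Then $\delta\to0$, so $\Sigma'\succ0$ for large $r$. Let $P$ be the distribution of $X=Urx+X'$, where $U\sim\mathrm{Bernoulli}(p)$ and $X'\sim\Nor(0,\Sigma')$ are independent.

\emph{Detection of $U$.} Fix $j\in\mathcal T$ and put $d'=x^\T(\Sigma'+Q_j)^{-1}x$, which tends to $d_j$. Given $U$, the statistic $x^\T(\Sigma'+Q_j)^{-1}Y_j$ has distribution $\Nor(Urd',d')$. By \eqref{eq:theta}, there is a $\beta\in(0,1)$ with $\beta^2d_j>\theta$. Let $\hat U=1$ if the statistic exceeds $\beta rd'$, and $\hat U=0$ otherwise. Then
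\begin{equation}
\label{eq:pe}
p_e\coloneqq\Pr(\hat U\ne U)\le e^{-\beta^2r^2d'/2}+p\,e^{-(1-\beta)^2r^2d'/2}=o(p).
\end{equation}

\emph{The divergence.} The entropy of $U$ is at least $p\log(1/p)=\theta\delta/2$. By Fano's inequality and \eqref{eq:pe}, $H(U|Y_j)\le p_e\log(e/p_e)=o(p\log(1/p))$. Hence
\[
2I(U;X)\ge2I(U;Y_j)\ge\theta\delta-o(\delta).
\]
The divergence of a mixture is the average divergence of its components minus $I(U;X)$. Using $\nabla g(\Sigma)=-\Sigma^{-1}A\Sigma^{-1}$ and $x^\T\Sigma_0^{-1}x=u^\T(\Sigma-A)u$, one obtains
\begin{align*}
2\KL(P\Vert P_0)&=g(\Sigma')+\delta\,x^\T\Sigma_0^{-1}x-2I(U;X)\\
&\le2\varepsilon+\delta(u^\T Au-\tau_2)+\delta\,u^\T(\Sigma-A)u-\theta\delta+o(\delta)\\
&=2\varepsilon-(\tau_2-\tau_1)\delta+o(\delta).
\end{align*}

\emph{The objective.} For $j\in\mathcal T$, let $W=\Sigma'(\Sigma'+Q_j)^{-1}$. The estimator $\hat Urx+W(Y_j-\hat Urx)$ has error
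\[
\bigl[X'-W(X'+N_j)\bigr]+(U-\hat U)\,r(I-W)x.
\]
The bracket is centered, has covariance $M_j(\Sigma')$ and is independent of $(U,Y_j)$. Therefore
\[
\mmse_{X|Y_j}(P)\le\tr M_j(\Sigma')+O(r^2p_e)=\tr M_j(\Sigma')+o(\delta).
\]
For $j\notin\mathcal T$, the best linear estimator gives $\mmse_{X|Y_j}(P)\le\tr M_j(\Sigma'+\delta xx^\T)$. By \eqref{eq:grad}, the gradient of $a\lambda_j\tr M_j(\cdot)$ at $\Sigma$ is $\Sigma^{-1}A_j\Sigma^{-1}$. Summing over all channels yields
\[
aF(P)\le aF(G)-\Bigl(\sum_{j\in\mathcal T}u^\T A_ju-\tau_2\Bigr)\delta+o(\delta).
\]
Both strict inequalities in (iii) hold for large $r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For a stationary pair, the eigenvalues $s_1,\dots,s_K$ of $\Sigma_0^{-1}\Sigma$ lie in $(0,1)$ and satisfy $\sum_k\phi(1-s_k)=\varepsilon$. The function $\phi$ is nonnegative and strictly increasing on $[0,1)$.

(i) If $\varepsilon\le\phi(\nu_-)$, then $1-s_k\le\nu_-$ for all $k$. Hence $\Sigma+\nu_-\Sigma_0\succeq\Sigma_0$, and Lemma~\ref{lem:cert} applies.

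(ii) A Gaussian solution comes from a stationary pair. Apply Theorem~\ref{thm:gauss}(iii) with $\mathcal T=\{1,\dots,J\}$. Since $Q_j\preceq\nu_+\Sigma_0$, optimality requires $A\preceq\Sigma-\Sigma(\Sigma+\nu_+\Sigma_0)^{-1}\Sigma$. By \eqref{eq:equiv}, this means $1-s_k\le\nu_+$ for all $k$, so $\varepsilon\le K\phi(\nu_+)$.

(iii) If $Q_j\succeq\Sigma_0$ for all $j$, then $\phi(\nu_-)=\infty$ and (i) applies. Conversely, suppose that $Q_i\not\succeq\Sigma_0$, and consider channel $i$ alone. As $\varepsilon\to\infty$, the smallest Gaussian value tends to zero, and so does any covariance $\Sigma$ attaining it. For some $\varepsilon$, therefore, $\Sigma+Q_i\not\succeq\Sigma_0$. By Theorem~\ref{thm:gauss}(i), $V(\varepsilon)$ is then strictly below the smallest Gaussian value. Both values are Lipschitz in the weights, since $0\le\mmse_{X|Y_j}\le\tr Q_j$. The strict inequality thus persists when the other channels receive small positive weights.
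\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Lemma~\ref{lem:converse} gives $V_n\ge L$. Case (ii) follows from Lemma~\ref{lem:cert}, as in the proof of Corollary~\ref{cor}(i). The function $L$ is finite and convex on $(0,\infty)$, hence continuous. In the other two cases it therefore suffices to show that $V_\infty(\varepsilon)\le L(\varepsilon')$ for all $\varepsilon'<\varepsilon$ close to $\varepsilon$.

(i) Take any point that is feasible at radius $\varepsilon'$. Apply Lemma~\ref{lem:code} with $m=J+1$, $C_l=B_l$ and $\ell(j)=j$. Since the channels are degraded, $R_l=\rho_l(B_{l-1},B_l)$. By \eqref{eq:PsiB}, the left-hand side of \eqref{eq:code} equals $\Psi_{(1,\dots,J,*)}\le2\varepsilon'$. Hence $V_\infty(\varepsilon)\le\sum_j\lambda_j\tr E_j$.

(iii) The argument shows that one code layer, decoded by all receivers, suffices. Put $\eta=\min_j\lambda_j/(4\sum_j\lambda_j)\le1/(4J)$ and $q=\lVert Q_*^{-1}\rVert$, where $\lVert\cdot\rVert$ is the operator norm. The gradient $\nabla\tr M_j(B)=(B+Q_j)^{-1}Q_j^2(B+Q_j)^{-1}$ tends to $I$ as $B\to0$. Choose $0<b\le\eta/(2q)$ such that all these gradients lie between $I/2$ and $2I$ when $\lVert B\rVert\le b$.

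Taking all $B_j$ equal to a small multiple of $\Sigma_0$ shows that $L(\varepsilon')\to0$ as $\varepsilon'\to\infty$. Hence there is an $\varepsilon_1$ such that, for $\varepsilon'>\varepsilon_1$, every feasible point with objective close enough to $L(\varepsilon')$ has $\lVert B_j\rVert\le b$ for $j=1,\dots,J$. For such a point, define
\[
B'=B_*+\eta\sum_{j=1}^J(B_j-B_*),\qquad t=\sum_{j=1}^J\tr(B_j-B_*).
\]
The matrix $B'$ is a convex combination of $B_*,B_1,\dots,B_J$. Thus $B_*\preceq B'\preceq B_0$ and $\lVert B'\rVert\le b$. The gradient bounds give
\[
F_G(B')\le F_G(B_*)+2\eta t\sum_j\lambda_j=F_G(B_*)+\tfrac t2\min_j\lambda_j\le\sum_j\lambda_j\tr M_j(B_j).
\]

Apply Lemma~\ref{lem:code} with $m=1$, $C_0=B_0$ and $C_1=B'$. The minimum defining $R_1$ is attained at some $j\le J$. By \eqref{eq:PsiB}, the left-hand side of \eqref{eq:code} minus $\Psi_{(j,*)}$ equals
\[
-\log\frac{\det B'}{\det B_*}+\log\frac{\det(B'+Q_j)}{\det(B_j+Q_j)}+\log\frac{\det(B_j+Q_*)}{\det(B_*+Q_*)}.
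\]
By the concavity of $\log\det$ and $B_j\succeq B_*$, these three terms are at most $-\eta t/b$, $\eta tq$ and $tq$, respectively. Their sum is nonpositive by the choice of $b$. Hence \eqref{eq:code} holds, and $V_\infty(\varepsilon)\le F_G(B')\le\sum_j\lambda_j\tr E_j$.
\end{proof}

\section{Applications in distributed estimation}
\label{sec:application}

Suppose that sensors at different distances observe attenuated copies of a common signal in white noise. After rescaling, $Q_j=\sigma_j^2I$, so the channels are degraded. For every reference covariance and all weights, Theorem~\ref{thm:gauss} then decides whether the Gaussian value is a valid performance limit, and Theorem~\ref{thm:bound} gives the exact limit for long observation windows. The following examples indicate the size of the effect.

\subsection{A white signal in white noise}

Let $J=1$, $\lambda_1=1$, $\Sigma_0=I$ and $Q_1=\nu I$. Let $s\in(0,1)$ solve $s-1-\log s=2\varepsilon/K$. Then
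\begin{equation}
\label{eq:white}
V_\infty(\varepsilon)=L(\varepsilon)=
\begin{cases}
\dfrac{K\nu s}{s+\nu},&s+\nu\ge1,\\[2ex]
K\nu s\,e^{1-s-\nu}=K\nu\,e^{-\nu-2\varepsilon/K},&s+\nu<1.
\end{cases}
\end{equation}
The first line follows from Lemma~\ref{lem:cert}, since $\Sigma=sI$ is stationary.

For the second line, note that $Q_*=Q_1$, so all chains give the constraint
\[
\tr E_0-K-\log\det(I+E_0/\nu)-\log\det E_1\le2\varepsilon.
\]
The left-hand side is minimized over $E_0$ at $(1-\nu)I$. Thus $\frac1K\tr E_1\ge(\det E_1)^{1/K}\ge\nu e^{-\nu-2\varepsilon/K}$. Equality is attained by a multiple of $I$. This choice satisfies \eqref{eq:order}, which reads $E_1\preceq\nu(1-\nu)I$, because $s+\nu<1$ means $\varepsilon>K\phi(\nu)$.

The value claimed in \cite{source,SSP} is the first line of \eqref{eq:white} at all radii. The valid bound of \cite{joint} is $K\nu s/(1+\nu)$. Formula \eqref{eq:white} exceeds the latter for every $\varepsilon>0$, by a factor that tends to $e$ as $s,\nu\to0$. For $\nu=0.1$ and $s=0.3$, that is, $\varepsilon/K\approx0.252$, the values per coordinate are as follows.
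\begin{center}
\begin{tabular}{ccc}
\hline
Bound of \cite{joint}&Exact limit \eqref{eq:white}&Value claimed in \cite{source}\\
\hline
$0.0273$&$0.0547$&$0.0750$\\
\hline
\end{tabular}
\end{center}

\subsection{A scalar sensor at high signal-to-noise ratio}

The Gaussian value can be far from the minimum even for $K=n=1$. In the preceding setting, take $K=1$ and $\nu=\sigma^2$, fix $\varepsilon\ge2$, and let $\sigma\to0$. The Gaussian value is asymptotic to $\sigma^2$.

Put $d=8\sigma\sqrt\varepsilon$. Let $P$ be $P_0$ conditioned on the set of points within $de^{-\varepsilon}$ of the lattice $d\mathbb{Z}$. The $P_0$-probability of this set tends to $2e^{-\varepsilon}$, so $\KL(P\Vert P_0)\to\varepsilon-\log2$.

Estimate $X$ by the lattice point nearest to $Y_1$. If $|N_1|<d/4$, the error is at most $de^{-\varepsilon}$. Otherwise it is at most $|N_1|+d/2\le3|N_1|$. A standard Gaussian $Z$ satisfies $\Ex[Z^2;|Z|\ge z]\le\sqrt{2/\pi}\,(z+1/z)e^{-z^2/2}$. With $z=2\sqrt\varepsilon$, the two cases contribute at most $64\varepsilon e^{-2\varepsilon}\sigma^2$ and $16\varepsilon e^{-2\varepsilon}\sigma^2$ to the mean square error. Together with \eqref{eq:white}, this gives
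\[
e^{-2\varepsilon}\le\liminf_{\sigma\to0}\frac{V(\varepsilon)}{\sigma^2}\le\limsup_{\sigma\to0}\frac{V(\varepsilon)}{\sigma^2}\le80\,\varepsilon\,e^{-2\varepsilon}.
\]
The Gaussian value is thus too large by a factor exponential in $\varepsilon$, whereas $L$ has the correct exponent.

\subsection{A four-sensor network}

The example in \cite[Sec.~IV-B]{source} has $K=3$ and $J=4$. The absolute row sums of its noise covariances, and hence their eigenvalues, are below $13.2$. For an input that is uniform on a ball of radius $R$, the closest Gaussian has covariance $\Sigma_0=R^2I/5$, at divergence
\[
\varepsilon=\tfrac32\log\tfrac{2\pi e}{5}-\log\tfrac{4\pi}{3}>0.41.
\]
If $R\ge11$, then $\nu_+<0.55$ and $3\phi(\nu_+)<0.38$. By Corollary~\ref{cor}(ii), the Gaussian value is then not a lower bound over the KL ball, for any choice of weights. This does not show that the uniform input itself falls below that value, but the divergence constraint alone cannot certify it. The bound $L(\varepsilon)$ remains valid.

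\section{Concluding remarks}
\label{sec:conclusion}

For degraded channels, the Gaussian input proposed in \cite{source} minimizes the weighted sum of MMSEs exactly when \eqref{eq:crit} holds. When it fails, a mixture of two Gaussians already does better. A convex program provides a lower bound for all channels, and for degraded channels superposition codes attain it in the limit of long blocks. Three questions are not settled here: the exact optimality criterion for channels that are not degraded, the value of $V_\infty$ for such channels at intermediate radii, and the exact value of $V_n$ at a fixed $n$ when no Gaussian is optimal.

\end{document}
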